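\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Lf}{\mathsf{L}_{p+1}f^*}
\DeclareMathOperator{\tr}{tr}

\title{A short proof that iteratively reweighted kernel machines\\ learn sparse functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
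Zhu, Davis, Drusvyatskiy and Fazel showed that kernel ridge regression, alternated with a
reweighting of the coordinates, learns the leap-$(p+1)$ component of a sparse polynomial on the
hypercube from $d^{p+\delta}$ samples per round. We give a short proof based on three textbook
inequalities. It rests on one scalar estimate for the Fourier coefficients of the dual vector,
from which the prediction error and both reweighting statistics can be read off. The proof
covers ridgeless regression, allows a wider range of parameters, and gives a polynomial rate.
It also shows that the original statement needs two qualifications: the coefficients cannot be
arbitrarily small, and the number of rounds must grow with the depth of the hierarchy.
\end{abstract}

\section{Introduction}

With $n=d^{p+\delta}$ samples from the hypercube $\{\pm1\}^d$, where $p\ge0$ is an integer and
$\delta\in(0,1)$, kernel ridge regression (KRR) with a fixed inner product kernel learns only the
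part of the target of degree at most $p$ \cite{GMMM,MMM}. This is so even if the target depends
on very few coordinates. Zhu, Davis, Drusvyatskiy and Fazel \cite{ZDDF} removed this limitation
by retraining. Their algorithm, $\mathtt{IRKM}$, measures how sensitive the fitted predictor is
to each coordinate, rescales the coordinates accordingly, and fits again on new data. Their main
theorem says that it learns every monomial that can be reached by adding at most $p+1$ new
coordinates at a time.

The proof in \cite{ZDDF} is long. It groups the coordinates by the exponents of their weights,
approximates the kernel matrix in operator norm, and expands the inverse in nested Neumann
series. The terms are then controlled by a combinatorial theorem on products of random
Fourier--Walsh matrices from a companion paper \cite{ZDDFprod}. The prediction error and the two
sensitivity statistics are analyzed separately.

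\begin{center}
\fbox{\parbox{0.88\textwidth}{We show that all of these steps can be replaced by an estimate for
one Fourier coefficient at a time. Its mean is computed by a sign flip, and its fluctuations are
bounded by leaving out one sample.}}
\end{center}

\subsection{Summary of results}

Consider $p=0$ and the target
\begin{equation}\label{eq:running}
f^*(x)=x_1+x_1x_2+x_1x_2x_3+x_4x_5 .
\end{equation}
Adding one coordinate at a time, we reach $x_1$, then $x_2$, then $x_3$, and never $x_4$ or $x_5$.
The first three monomials form the \emph{maximal leap component} $\mathsf L_1f^*$, and we say that
it has \emph{depth} three. The following is an informal version of Corollary~\ref{cor:main}.

\begin{theorem}[\textbf{Informal}]
Let $f^*$ have degree at most $\ell$, nonzero Fourier coefficients bounded away from zero, and
$\|f^*\|^2_{L_2}=O(d^s)$ with $s<\delta/\ell$. With $n=d^{p+\delta}$ samples per round,
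$\mathtt{IRKM}$ learns $\Lf$ in a number of rounds proportional to its depth.
\end{theorem}

\paragraph{One estimate for three quantities.}
Let $b_S$ and $\mu_S$ be the Fourier coefficients of the target and of the weighted kernel. We
prove that the KRR predictor has the form
\begin{equation}\label{eq:informal}
\hat f(x)=\sum_{S\subseteq[d]}\underbrace{\frac{n\mu_S}{n\mu_S+\rho_S}}_{\text{shrinkage}}
\big(b_S+\underbrace{\xi_S}_{\text{noise}}\big)\prod_{j\in S}x_j ,
\end{equation}
where $\rho_S$ is deterministic and of order one, and $\xi_S$ is roughly $n^{-1/2}$ times the size
of the labels. The prediction error and the two statistics are, exactly or nearly, weighted sums
of squares of these coefficients. This describes a single round (Theorem~\ref{thm:one}). An
induction on the depth then gives the main result (Theorem~\ref{thm:main}).

\paragraph{Two qualifications.}
As printed, \cite[Theorem 9]{ZDDF} puts no lower bound on the nonzero coefficients, although its
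proof treats them as constants. It also asserts that $O(1)$ rounds suffice when the number of
relevant coordinates grows with $d$. Read literally, it is false on both counts. We therefore
prove a two-sided error bound that assumes nothing about small coefficients or depth. The upper
bound yields the theorem of \cite{ZDDF} once these two qualifications are made, and
Section~\ref{sec:compare} shows that neither can be omitted.

\subsection{Further related works}

\paragraph{Reweighted kernel machines.}
The algorithm and the theorem are due to \cite{ZDDF}. So is the mechanism behind our induction:
a weakly detected coordinate gains weight in each round, and heavy coordinates make further
monomials detectable. The algorithm builds on recursive feature machines \cite{RFM}, and leap
complexity comes from \cite{ABM}. Later work treats the gradients of a single fit for multi-index
models \cite{ZDDFagop} and the iteration for linear models \cite{CKLR}. We know of no other proof
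of the multi-round theorem.

\paragraph{Mode-by-mode descriptions of KRR.}
Formulas such as \eqref{eq:informal} are familiar when the kernel eigenfunctions are replaced by
Gaussian features \cite{JSSHG,SDKD}. We borrow from that literature the use of symmetry to compute
the mean and the removal of a single eigenmode, which \cite{SDKD} use in a nonrigorous derivation.
Leave-one-out martingales are a standard tool, used in \cite{CM,MS} to prove deterministic
equivalents for the risk. Our task is easier than theirs because we never need to identify
$\rho_S$.

\paragraph{Kernel matrices.}
That the high-degree part of a kernel acts as a ridge, and that hypercontractivity is the
appropriate moment condition, are insights of \cite{GMMM,MMM}. Lemma~\ref{lem:ridge} is a version
of the first fact, which we prove through row products of sign matrices, as studied in
\cite{Rud}. Lemma~\ref{lem:norm} is the usual comparison of regularized empirical and population
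covariances; see for instance \cite{CDV}. We prove both lemmas in full.

\subsection{Outline}
Sections~\ref{sec:notation} and \ref{sec:prelim} fix notation and state the three inequalities
that we use. Section~\ref{sec:main} states the results and compares them with \cite{ZDDF}.
Section~\ref{sec:sketch} presents the key estimate. Appendices~\ref{app:lemmas}--\ref{app:key}
contain the complete proofs.

\section{Notation}\label{sec:notation}

For $S\subseteq[d]$ and $a\in\R^d$, put $\phi_S(x)=\prod_{j\in S}x_j$ and
$a^S=\prod_{j\in S}a_j$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the
operator norm of a matrix. The norm $\|\cdot\|_{L_q}$ of a function refers to the uniform measure
on $\{\pm1\}^d$, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a random variable $X$.

The dimension $d$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if,
for every $C$, it fails with probability at most $d^{-C}$ once $d\ge d_0(C)$. Polynomially many
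such events hold simultaneously w.o.p. As in \cite{EKY}, we write $X\prec Y$ if $|X|\le d^\epsilon Y$
w.o.p.\ for every fixed $\epsilon>0$. The thresholds $d_0$ and the constants in
$\lesssim,\asymp,O(\cdot),o(\cdot)$ depend only on parameters that are fixed as $d\to\infty$. They
are uniform in the target, the weights and all indices.

We will pass between moments and tails using
\begin{equation}\label{eq:moments}
\|X\|_q\lesssim d^\epsilon\ \text{ for all fixed }q,\epsilon\qquad\Longrightarrow\qquad X\prec1 ,
\end{equation}
which is Markov's inequality. The converse holds if $\|X\|_q\lesssim n^2$ for every fixed $q$, by
Cauchy--Schwarz on the exceptional event.

\section{Preliminaries on the hypercube}\label{sec:prelim}

\subsection{Invariant kernels}
Let $x^{(1)},\dots,x^{(n)}$ be independent uniform points of $\{\pm1\}^d$, where
$n=\lceil d^{p+\delta}\rceil$. Put $u_S=(\phi_S(x^{(i)}))_{i\le n}$, and for $v\in\R^n$ put
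$\hat v_S=u_S^\top v/n$. An \emph{invariant kernel} is a function
$Q(x,z)=\sum_Sq_S\phi_S(x)\phi_S(z)$ with deterministic coefficients $q_S\ge0$. Its matrix on the
sample is written in bold: $\bQ=\sum_Sq_Su_Su_S^\top$. The function
$F=\sum_iv_iQ(\cdot,x^{(i)})$ takes the values $\bQ v$ on the sample and satisfies
\begin{equation}\label{eq:parseval}
F=\sum_Snq_S\hat v_S\phi_S,\qquad
\|F\|_{L_2}^2=\sum_S(nq_S)^2\hat v_S^2,\qquad
\frac{v^\top\bQ v}{n}=\sum_Snq_S\hat v_S^2 .
\end{equation}

\subsection{Three standard inequalities}

\paragraph{Hypercontractivity \cite[Theorem 9.21]{OD}.}
A polynomial $P$ of degree at most $k$ on a hypercube satisfies
$\|P\|_{L_q}\le(q-1)^{k/2}\|P\|_{L_2}$ for all $q\ge2$.

\paragraph{Matrix Bernstein inequality \cite{Min,Tro}.}
Let $Y_i$ be independent, centered, symmetric random matrices and let $V=\sum_i\E Y_i^2$. If
$\|Y_i\|\le M$ and $\|V\|\le M^2$, then
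\begin{equation}\label{eq:bernstein}
\P\Big(\Big\|\sum_iY_i\Big\|\ge tM\Big)\le8\Big(1+\frac{\tr V}{M^2}\Big)e^{-t/2}\qquad(t\ge2).
\end{equation}
This is \cite[Theorem 7.7.1]{Tro} for $\pm\sum_iY_i$, with the variance bound obtained from $V$ by
raising its top eigenvalue to $M^2$.

\paragraph{Burkholder's inequality \cite{Bur}.}
For $q\ge2$, martingale differences $W_i$ satisfy
$\|\sum_iW_i\|_q^2\le C_q\sum_i\|W_i\|_q^2$. Let $Z$ be a function of $n$ independent observations,
and let $Z_i$ be any function of all but the $i$th. The $i$th Doob increment of $Z$ equals that of
$Z-Z_i$, so its $q$-norm is at most $2\|Z-Z_i\|_q$. Hence
\begin{equation}\label{eq:burkholder}
\|Z-\E Z\|_q\lesssim\sqrt n\,\max_i\|Z-Z_i\|_q .
\end{equation}

\section{Main results}\label{sec:main}

The labels are $y_i=f^*(x^{(i)})+\varepsilon_i$, with independent noise
$\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. We describe the weights $w$ of \cite{ZDDF} by
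the probability vector $a=w/d$. The weighted kernel and the KRR predictor are
\[
K(x,z)=g\Big(\sum_{j}a_jx_jz_j\Big),\qquad
\hat f=\sum_i\beta_iK(\cdot,x^{(i)}),\qquad\beta=(\bK+\lambda I)^{-1}y .
\]
The two sensitivity statistics are the empirical gradient weight and the derivative norm estimator,
\[
G_r=\frac1n\sum_i\big(\partial_r\hat f(x^{(i)})\big)^2,\qquad
D_r=\frac{a_r}{n}\,\beta^\top\frac{\partial\bK}{\partial a_r}\beta .
\]
The algorithm $\mathtt{IRKM}(\alpha)$ with safeguard $d^{-\eta}$ starts from $a=(1/d,\dots,1/d)$. In
round $t=1,2,\dots$ it draws a new sample, computes the predictor $\hat f_t$, and replaces $a$ by
\begin{equation}\label{eq:update}
a_r^+=(1-\alpha)\,\frac{d^{-\eta}+G_r}{\sum_j(d^{-\eta}+G_j)}
+\alpha\,\frac{d^{-\eta}+D_r}{\sum_j(d^{-\eta}+D_j)} .
\end{equation}
We make two assumptions, in which $\ell\ge1$ and $s\ge0$ are fixed.

\begin{assumption}[Kernel]\label{as:kernel}
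On $[-1,1]$ we have $g(t)=\sum_{k\ge0}g_kt^k$, with $g_k\ge0$ and $g'(1)=\sum_kkg_k<\infty$. The
coefficients $g_0,\dots,g_\ell$ are positive, $0\le\lambda\lesssim1$, and
$\lambda+\sum_{k>p}g_k\gtrsim1$.
\end{assumption}

\begin{assumption}[Target]\label{as:target}
The target $f^*=\sum_Sb_S\phi_S$ has degree at most $\ell$, and
$B^2:=\|f^*\|_{L_2}^2+\sigma_\varepsilon^2$ satisfies $0<B^2\lesssim d^s$.
\end{assumption}

\subsection{Results for a single round}

The algorithm will only produce weights of the following kind.

\begin{definition}[Admissible weights]
Fix $\gamma\in(0,\delta)$. A probability vector $a$ is \emph{admissible} if $a_j\ge1/(2d)$ for all
$j$, and the coordinates with $a_j>2/d$ have total weight at most $d^{-\gamma}$.
\end{definition}

\begin{theorem}[One round]\label{thm:one}
Let Assumptions~\ref{as:kernel} and \ref{as:target} hold, and let $a$ be deterministic and
admissible. There are deterministic numbers $\rho_S\asymp1$ and $\pi_S\in(0,1)$, for $|S|\le\ell$,
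with
\begin{equation}\label{eq:odds}
\frac{\pi_S}{1-\pi_S}\asymp na^S,\qquad\text{and hence}\qquad\pi_S\asymp\min(1,na^S),
\end{equation}
such that for every fixed $\epsilon>0$ the following hold w.o.p.\ for all $r\in[d]$:
\begin{align}
\Big\|\hat f-\sum_S\pi_Sb_S\phi_S\Big\|_{L_2}^2&\le d^\epsilon(d^{-\gamma}+d^{\delta-1})B^2,
\label{eq:pred}\\
G_r&=(1+o(1))\sum_{S\ni r}\pi_S^2\,b_S^2+O(d^\epsilon a_rB^2),\label{eq:G}\\
D_r&=(1+o(1))\sum_{S\ni r}\frac{\pi_S(1-\pi_S)}{\rho_S}\,b_S^2+O(d^\epsilon a_rB^2),\label{eq:D}\\
G_r+D_r&\gtrsim\pi_Sb_S^2\qquad\text{whenever $r\in S$ and $b_S^2\ge d^\epsilon B^2/n$.}
\label{eq:lower}
\end{align}
\end{theorem}

For uniform weights, $\pi_S\to1$ when $|S|\le p$ and $\pi_S\asymp d^{\delta-1}$ when $|S|=p+1$. This
explains the factors $d^{2\delta-2}$ and $d^{\delta-1}$ found in \cite{ZDDF} for the two
statistics. In general, \eqref{eq:pred}--\eqref{eq:D} correspond to the one-step expansions of that
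paper, with an additional factor $d^\epsilon$ in the noise term of $G_r$. The proof is in
Appendix~\ref{app:one}.

\subsection{Results for many rounds}

The component $\Lf$ is the sum of $b_S\phi_S$ over the largest family of sets with $b_S\neq0$ that
can be listed so that each set has at most $p+1$ elements outside the union of its predecessors.
It is convenient to build it in layers.

\begin{definition}[Layers and depth]
Put $J_0=\emptyset$ and
\[
J_{h+1}=\bigcup\big\{S:\ b_S\ne0,\ |S\setminus J_h|\le p+1\big\}.
\]
These sets increase with $h$. The \emph{depth} $h_*$ is the least $h$ with $J_{h+1}=J_h$. The sets
$J_h^\kappa\subseteq J_h$ are defined by the same recursion, with the condition
$b_S^2\ge d^{-\kappa}$ in place of $b_S\neq0$. For $J\subseteq[d]$ we write
$f^*_J=\sum_{S\subseteq J}b_S\phi_S$.
\end{definition}

We have $\Lf=f^*_{J_{h_*}}$. Indeed, the $i$th set of any list as above lies in $J_i$, by induction.
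Conversely, the sets $S\subseteq J_{h_*}$ with $b_S\ne0$ form such a list when they are sorted by
the first $h$ for which $|S\setminus J_h|\le p+1$.

\begin{theorem}[Error after $T$ rounds]\label{thm:main}
Let Assumptions~\ref{as:kernel} and \ref{as:target} hold. Fix $\alpha\in(0,1)$,
$\eta\in(1-\delta/\ell,\,1-s)$, and any $\kappa>0$ with $\ell(1-\eta+\kappa)<\delta$. There are
constants $c>0$ and $N\in\mathbb N$ such that w.o.p., for all integers $h\ge0$ and $Nh<T\le d$,
\[
\big\|\Lf-f^*_{J_T}\big\|_{L_2}-d^{-c}B
\ \le\ \big\|\hat f_T-\Lf\big\|_{L_2}
\ \le\ \big\|\Lf-f^*_{J_h^\kappa}\big\|_{L_2}+d^{-c}B .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $h=h_*$ gives the main theorem of \cite{ZDDF}.

\begin{corollary}[The maximal leap component is learned]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, suppose that every nonzero coefficient satisfies
$b_S^2\ge d^{-\kappa}$, as is the case if they are bounded away from zero. Then w.o.p.
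\[
\big\|\hat f_T-\Lf\big\|_{L_2}^2\le d^{-2c}\big(\|f^*\|_{L_2}^2+\sigma_\varepsilon^2\big)
\qquad\text{for all }Nh_*<T\le d .
\]
\end{corollary}

The range of $T$ is not empty, because $h_*$ is at most the number of nonzero coefficients, which
is $O(d^{s+\kappa})=o(d)$. The horizon is $O(1)$ whenever the depth is bounded. This includes every
target with boundedly many relevant coordinates, such as \eqref{eq:running}.

\subsection{Comparison with the original statement}\label{sec:compare}

\paragraph{Parameters.}
In \cite[Theorem 9]{ZDDF} the target has $\Theta(d^s)$ relevant coordinates and
$\eta\in(1-\delta/(\ell+1),\,1-s)$. Our range of $(s,\eta)$ contains this one. The proof there uses
the normalization $\|f^*\|_{L_2}=O(1)$. Assumption~\ref{as:target} allows this, and it also allows
$d^s$ coordinates that each have influence of order one.

\paragraph{Kernel.}
The first sentence of Assumption~\ref{as:kernel} makes the setting of \cite{ZDDF} explicit. A
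continuous $g$ that gives a positive semidefinite kernel in every dimension has such an expansion
\cite{Sch}, and $G_r,D_r$ are defined only if $g'(1)$ is finite. For $p\le\ell$, the second
sentence follows from the nondegeneracy condition of \cite{ZDDF}, read uniformly in $d$. For
$p>\ell$ it excludes in addition only a polynomial $g$ of degree at most $p$ with vanishing ridge.
In that case $\bK$ is singular, and the bound $\|(\bK+\lambda I)^{-1}\|=O(1)$ used throughout
\cite{ZDDF} fails.

\paragraph{Coefficients and depth.}
The next two examples satisfy the printed hypotheses of \cite[Theorem 9]{ZDDF}, with $p=0$ and
$\ell=2$, but not its conclusion.

\begin{example}[Small coefficients]
Let $f^*=x_1x_2+e^{-d}x_1$ and $\sigma_\varepsilon=1$, so that $\mathsf L_1f^*=f^*$. The data of
the first $d$ rounds are within $o(1)$, in total variation, of data for the target $x_1x_2$. The
leap component of that target is $0$. By Corollary~\ref{cor:main}, $\|\hat f_T\|_{L_2}\to0$ in
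probability for both targets, so $f^*$ is not learned. Multiplying all labels by $e^d$ shows
likewise that Corollary~\ref{cor:main} needs some upper bound on $B$.
\end{example}

\begin{example}[Unbounded depth]
Let $0<s<\delta/3$, $m=\lceil d^s\rceil$, $\sigma_\varepsilon=0$, and
\[
f^*=x_1+x_1x_2+x_2x_3+\dots+x_{m-1}x_m .
\]
Then $\mathsf L_1f^*=f^*$ and $J_h=[h]$ for $h\le m$. For $T=o(d^s)$, the lower bound of
Theorem~\ref{thm:main} gives $\|\hat f_T-f^*\|_{L_2}\ge(1-o(1))\|f^*\|_{L_2}$ w.o.p. The same is
true of the normalized target $f^*/\sqrt m$.
\end{example}

Under the hypotheses of Corollary~\ref{cor:main} we have $J_h^\kappa=J_h$. The two bounds of
Theorem~\ref{thm:main} then show that a bounded horizon achieves error $o_\P(B)$ \emph{if and only
if} $\|\Lf-f^*_{J_h}\|_{L_2}=o(B)$ for some fixed $h$. For such targets, the assertion $T=O(1)$ is
therefore recovered in every case in which it is true.

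\section{Proof sketches of Theorems~\ref{thm:one} and \ref{thm:main}}\label{sec:sketch}

\subsection{Kernel decompositions}
Fix admissible weights $a$ and a coordinate $r$. Both statistics come from the kernel
\[
K_r(x,z):=a_r\frac{\partial K(x,z)}{\partial a_r}=a_rx_rz_r\,g'\Big(\sum_ja_jx_jz_j\Big).
\]
Indeed, $x_r\partial_r\hat f(x)=\sum_i\beta_iK_r(x,x^{(i)})$ and $x_r^2=1$, so that
\begin{equation}\label{eq:GD}
G_r=\tfrac1n\|\bK_r\beta\|^2,\qquad D_r=\tfrac1n\beta^\top\bK_r\beta .
\end{equation}
The kernels $K$ and $K_r$ are invariant, and we call their coefficients $\mu_S$ and $\nu_S$. In low
degrees $\mu_S\asymp a^S$, while $\nu_S$ is close to $\mu_S$ if $r\in S$ and much smaller otherwise
(Lemma~\ref{lem:coef}).

\subsection{The key estimate}
By \eqref{eq:parseval}, the predictor and $D_r$ are explicit in the numbers $\hat\beta_S$. So is
$G_r$, once its empirical norm is replaced by an $L_2$ norm (Lemma~\ref{lem:norm}). The next
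proposition therefore controls all three quantities.

\begin{proposition}[Fourier coefficients of the dual vector]\label{prop:key}
In the setting of Theorem~\ref{thm:one}, there are deterministic numbers $\rho_S\asymp1$, for
$S\subseteq[d]$, such that the variables $\xi_S$ defined by
\[
\hat\beta_S=\frac{b_S+\xi_S}{n\mu_S+\rho_S}
\qquad\text{satisfy}\qquad
\sum_S\omega_S\xi_S^2\prec\frac{B^2}{n}\sum_S\omega_S
\]
for every deterministic choice of $\omega_S\ge0$. In particular, $\xi_S\prec B/\sqrt n$.
\end{proposition}

The proof is in Appendix~\ref{app:key}. Deleting the term $\mu_Su_Su_S^\top$ from $\bK$ expresses
$\hat\beta_S$ through two bilinear forms. Their means are proportional, by a sign flip. Removing one
sample changes each form by a product of two leave-one-out residuals, and hypercontractivity
bounds these residuals.

\subsection{Evolution of the weights}
Put $\theta=1-\eta$. Theorem~\ref{thm:one} turns the update \eqref{eq:update} into roughly
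\[
a_r^+\approx\frac1d+d^{-\theta}\sum_{S\ni r}b_S^2\min(1,na^S).
\]
Learned coordinates thus have weight at least about $d^{-\theta}$. A monomial with $p+2$ or more
coordinates of weight $O(1/d)$ has $na^S\ll1/d$ and no effect. For a monomial with at most $p+1$
unlearned coordinates, each of those gains a factor of about $d^{\delta-\ell\theta}$ or more per
round, until it is learned.

\section{Conclusion}
The guarantee for $\mathtt{IRKM}$ follows from the mean and the fluctuations of individual Fourier
coefficients of the dual vector. The argument uses the fact that a diagonally weighted kernel is
unchanged by sign flips. It therefore does not apply to reweighting by a full matrix, for which
\cite{ZDDF} conjecture a similar theorem. We have also not considered the separate one-step
result of \cite{ZDDF} for Gaussian data.

\appendix

\section{Kernel coefficients and isometric properties}\label{app:lemmas}

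Throughout this appendix, $a$ is deterministic and admissible.

\subsection{Kernel coefficients}
Admissibility gives $\|a\|^2\le\max_ja_j\le d^{-\gamma}$. Put $\tau=d^{-(p+\ell+1)}$, so that
$n\tau\le1$, and fix an integer $L\ge2(p+\ell+1)/\gamma$. Hypercontractivity for the linear
function $z\mapsto\langle a,z\rangle$ gives, for each fixed $q$,
\begin{equation}\label{eq:tail}
\sup_{k\ge L}\big\|\langle a,\cdot\rangle^k\big\|_{L_q}
=\big\|\langle a,\cdot\rangle\big\|_{L_{qL}}^L\lesssim\|a\|^L\le\tau .
\end{equation}

\begin{lemma}[Coefficients of $K$ and $K_r$]\label{lem:coef}
The kernels $K$ and $K_r$ are invariant, and their coefficients satisfy:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sum_S\mu_S=g(1)$, \ $\sum_S\nu_S=g'(1)a_r$, \ $\mu_S\ge g_{|S|}a^S$, and
$\nu_S\ge\one_{r\in S}\,\mu_S$;
\item $\mu_S\lesssim\one_{|S|\le L}\,a^S+\tau$ and $\nu_S\lesssim\mu_S+\tau$;
\item if $|S|\le\ell$, then $\mu_S\asymp a^S$ and $\nu_S=(\one_{r\in S}+O(a_r))\,\mu_S$.
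\end{enumerate}
\end{lemma}

\begin{proof}
Draw $k$ indices independently from the distribution $a$. Let $O_k$ be the set of indices drawn an
odd number of times, and let $N_k\le k$ be the number of times $r$ is drawn. Expanding the power
gives $\langle a,z\rangle^k=\E\,\phi_{O_k}(z)$, and the operator $a_r\partial/\partial a_r$
multiplies each term of the expansion by $N_k$. Hence
\[
\mu_S=\sum_kg_k\,\P(O_k=S),\qquad\nu_S=\sum_kg_k\,\E\big[N_k\one_{O_k=S}\big].
\]
Part (a) follows, since $\E N_k=ka_r$ and $r\in O_k$ forces $N_k\ge1$.

The probability $\P(O_k=S)$ is a Fourier coefficient of $\langle a,\cdot\rangle^k$. By
\eqref{eq:tail} and $\sum_kkg_k<\infty$, the terms $k>L$ contribute $O(\tau)$ to both sums. For
$k\le L$ we have $N_k\le L$. Moreover, a union bound shows that the draws contain a given multiset
$U$ with probability at most $L^L\prod_{j\in U}a_j$, and they never do if $|U|>L$. Taking $U=S$
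gives (b).

On the event $O_k=S$, the difference $N_k-\one_{r\in S}$ vanishes unless the draws contain $S$
together with an additional copy of $r$. Thus $\nu_S-\one_{r\in S}\mu_S\lesssim a_ra^S+\tau$. If
$|S|\le\ell$, then $g_{|S|}>0$ and $\tau\lesssim a_ra^S$, which gives (c).
\end{proof}

\subsection{Isometric properties}

\begin{lemma}[Empirical and population norms]\label{lem:norm}
Let $Q$ be an invariant kernel and fix $\epsilon>0$. Then w.o.p., for all $v\in\R^n$, the function
$F=\sum_iv_iQ(\cdot,x^{(i)})$ satisfies
\[
\Big|\tfrac1n\|\bQ v\|^2-\|F\|_{L_2}^2\Big|
\le d^{-\epsilon}\|F\|_{L_2}^2+d^{2\epsilon}\Big(\sum_Sq_S\Big)\frac{v^\top\bQ v}{n}.
\]
\end{lemma}

\begin{proof}
We may assume $Q\ne0$. Put $\Lambda=d^{3\epsilon}\sum_Sq_S$, and define a feature vector $\psi(x)$ by
$\psi_S(x)=\sqrt{q_S/(nq_S+\Lambda)}\,\phi_S(x)$. Then $\|\psi(x)\|^2\le d^{-3\epsilon}$ and
$n\,\E\psi\psi^\top\preceq I$. The matrices
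$Y_i=\psi(x^{(i)})\psi(x^{(i)})^\top-\E\psi\psi^\top$ therefore satisfy
\[
\|Y_i\|\le d^{-3\epsilon},\qquad
V\preceq d^{-3\epsilon}\,n\,\E\psi\psi^\top\preceq d^{-3\epsilon}I,\qquad\tr V\le nd^{-6\epsilon}.
\]
By \eqref{eq:bernstein} with $M=d^{-3\epsilon/2}$ and $t=d^{\epsilon/2}$, we have
$\|\sum_iY_i\|\le d^{-\epsilon}$ w.o.p. By \eqref{eq:parseval}, $F=\langle c,\psi\rangle$ for the
vector $c_S=n\sqrt{q_S(nq_S+\Lambda)}\,\hat v_S$. The claim follows from the identities
\[
c^\top\Big(\sum_iY_i\Big)c=\|\bQ v\|^2-n\|F\|_{L_2}^2,\qquad
\|c\|^2=n\|F\|_{L_2}^2+\Lambda\,v^\top\bQ v.\qedhere
\]
\end{proof}

The next lemma is trivial if $\lambda\gtrsim1$. It is needed only to allow a vanishing ridge.

\begin{lemma}[Self-induced ridge]\label{lem:ridge}
There is a constant $\rho>0$ such that the event
\[
\mathcal E=\big\{\bK+\lambda I-\mu_Su_Su_S^\top\succeq\rho I\ \text{ for all }S\subseteq[d]\big\}
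\]
holds w.o.p.
\end{lemma}

\begin{proof}
Each of these matrices is at least $\lambda I$. By Assumption~\ref{as:kernel}, we may therefore
assume that $g_k>0$ for some fixed $k>p$. Choose $k$ disjoint blocks of $m=\lfloor d/k\rfloor$
coordinates. For $0\le l\le k$, let $\mathcal F_l$ consist of the $m^l$ sets formed by one element
from each of the first $l$ blocks, and put
\[
\Delta_l=m^{-l}\sum_{U\in\mathcal F_l}u_Uu_U^\top-I .
\]
The diagonal of $\Delta_l$ is zero. Its other entries are polynomials of degree $2l$ with $L_2$ norm
$m^{-l/2}$, so they are $\prec d^{-l/2}$ by hypercontractivity. Let $X_j$ be the diagonal matrix with
entries $x_j^{(1)},\dots,x_j^{(n)}$. Then
\[
\Delta_{l+1}=\sum_{j\in\text{block }l+1}\tfrac1mX_j\Delta_lX_j .
\]
Given $\Delta_l$, the summands are independent and centered, and have norm $\|\Delta_l\|/m$. Their
variance $V$ is the diagonal part of $\Delta_l^2/m$, so $\|V\|\prec n/d^{l+1}$ and
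$\tr V\le n\|V\|$. Applying \eqref{eq:bernstein} conditionally gives
$\|\Delta_{l+1}\|\prec\|\Delta_l\|/d+\sqrt{n/d^{l+1}}$. Since $\|\Delta_0\|\le n$, induction yields
$\|\Delta_l\|\prec n/d^l+\sqrt{n/d^l}$. As $k>p+\delta$, we conclude that $\|\Delta_k\|\le1/2$ w.o.p.
On that event Lemma~\ref{lem:coef}(a) gives, for every $S$,
\[
\bK-\mu_Su_Su_S^\top\succeq\frac{g_k}{(2d)^k}\sum_{U\in\mathcal F_k\setminus\{S\}}u_Uu_U^\top
\succeq\frac{g_k}{(2d)^k}\Big(\frac{m^k}{2}-n\Big)I .
\]
The last coefficient tends to a positive constant.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

We may assume $\epsilon<\gamma$. Take $\rho_S$ from Proposition~\ref{prop:key} and put
$\pi_S=n\mu_S/(n\mu_S+\rho_S)$ for every $S$. Lemma~\ref{lem:coef}(c) gives \eqref{eq:odds}.

\paragraph{The predictor.}
By \eqref{eq:parseval} and Proposition~\ref{prop:key}, $\hat f=\sum_S\pi_S(b_S+\xi_S)\phi_S$. The
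left side of \eqref{eq:pred} is therefore $\sum_S\pi_S^2\xi_S^2\prec B^2\sum_S\pi_S^2/n$. Note that
$\pi_S^2/n\lesssim\min(1/n,\ \mu_S,\ n\mu_S^2)$. Put $H=\{j:a_j>2/d\}$, and use one of these three
bounds for each $S$.
\begin{itemize}[itemsep=0pt]
\item The sets with $|S|\le p$ contribute $O(d^p/n)=O(d^{-\delta})$.
\item By Lemma~\ref{lem:coef}(a), $\sum_{S\ni r}\mu_S\le g'(1)a_r$. Hence the sets that meet $H$
contribute $O(\sum_{r\in H}a_r)=O(d^{-\gamma})$.
\item All other sets have $\mu_S\lesssim d^{-p-1}$ by Lemma~\ref{lem:coef}(b). They contribute
$O(nd^{-p-1}\sum_S\mu_S)=O(d^{\delta-1})$.
\end{itemize}
Since $\gamma<\delta$, this proves \eqref{eq:pred}.

\paragraph{The two statistics.}
By \eqref{eq:parseval} and \eqref{eq:GD}, $D_r=\sum_Sn\nu_S\hat\beta_S^2$. Put
$\bar G_r=\sum_S(n\nu_S)^2\hat\beta_S^2$. Lemma~\ref{lem:norm} for the kernel $K_r$ gives w.o.p.
\begin{equation}\label{eq:Gbar}
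|G_r-\bar G_r|\le d^{-\epsilon/2}\bar G_r+d^{\epsilon}g'(1)a_rD_r .
\end{equation}
Both $D_r$ and $\bar G_r$ have the form
\[
\sum_S\omega_S(b_S+\xi_S)^2\qquad\text{with}\qquad
\omega_S=\frac{(n\nu_S)^e}{(n\mu_S+\rho_S)^2},
\]
where $e=1$ and $e=2$ respectively. Lemma~\ref{lem:coef}(b) gives $n\nu_S\lesssim1+n\mu_S$, so in
both cases $\omega_S\lesssim n\nu_S/(1+n\mu_S)$. By parts (a) and (c) of that lemma,
$\sum_S\omega_S\lesssim na_r$, and $\omega_S\lesssim a_r$ whenever $|S|\le\ell$ and $r\notin S$.
Consequently
\[
\sum_S\omega_S\xi_S^2\prec a_rB^2\qquad\text{and}\qquad
\sum_{S\not\ni r}\omega_Sb_S^2\lesssim a_rB^2 .
\]
The triangle inequality now gives
\[
\Big(\sum_S\omega_S(b_S+\xi_S)^2\Big)^{1/2}-\Big(\sum_{S\ni r}\omega_Sb_S^2\Big)^{1/2}
\prec\sqrt{a_r}\,B .
\]
Pass to squares using $2xy\le d^{-\epsilon/2}x^2+d^{\epsilon/2}y^2$, and recall that
$\nu_S=(1+o(1))\mu_S$ when $r\in S$ and $|S|\le\ell$. This proves \eqref{eq:D}, and it proves
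\eqref{eq:G} with $\bar G_r$ in place of $G_r$. As $d^\epsilon a_r=o(1)$, \eqref{eq:D} implies
$D_r\lesssim B^2$. Then \eqref{eq:Gbar} gives \eqref{eq:G}.

Finally, \eqref{eq:Gbar} shows that $G_r+D_r\ge\frac12(\bar G_r+D_r)$. Let $r\in S$ and
$b_S^2\ge d^\epsilon B^2/n$. There are polynomially many such sets, and w.o.p.\ all of them have
$|\xi_S|\le|b_S|/2$. Keeping only the term $S$ and using $\nu_S\ge\mu_S$, we obtain
\[
\bar G_r+D_r\ge\frac{n\mu_S(1+n\mu_S)}{(n\mu_S+\rho_S)^2}\cdot\frac{b_S^2}{4}\asymp\pi_Sb_S^2 .
\]
This proves \eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\theta=1-\eta$ and $\gamma=(\theta-s)/2\in(0,\delta)$. Choose $\epsilon\in(0,\gamma)$ so small
that $\epsilon<1-\delta$ and
\[
\zeta:=\theta+\kappa+\epsilon\qquad\text{satisfies}\qquad\ell\zeta+2\epsilon\le\delta .
\]
Let $N=\lceil1/\epsilon\rceil$.

\paragraph{Step 1: the weights stay admissible.}
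Suppose that $a$ is admissible and that the conclusions of Theorem~\ref{thm:one} hold. Put
$e_r=d^{-\theta}(G_r+D_r)$. By \eqref{eq:G} and \eqref{eq:D},
\begin{equation}\label{eq:er}
e_r\lesssim d^{-\theta}\Big(\sum_{S\ni r}\pi_Sb_S^2+d^\epsilon a_rB^2\Big),
\qquad\text{so}\qquad\sum_re_r\lesssim d^{s+\epsilon-\theta}=o(d^{-\gamma}).
\end{equation}
Since $G_j,D_j\ge0$, both denominators in \eqref{eq:update} lie between $d^\theta$ and $2d^\theta$.
Therefore
\begin{equation}\label{eq:sandwich}
\frac1{2d}+\frac{\min(\alpha,1-\alpha)}{2}\,e_r\ \le\ a_r^+\ \le\ \frac1d+e_r .
\end{equation}
If $a_r^+>2/d$, then $a_r^+\le2e_r$. Hence $a^+$ is admissible.

The initial weights are admissible, and each sample is independent of the weights with which it is
used. Conditioning on the past and taking a union bound, we find that w.o.p.\ the weights are
admissible and the conclusions of Theorem~\ref{thm:one} hold in each of the first $d$ rounds. The
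rest of the proof is deterministic and concerns only these rounds.

\paragraph{Step 2: unreached coordinates stay light.}
We claim that in round $t$ we have $a_j\le2/d$ for all $j\notin J_{t-1}$. This is clear for $t=1$.
Assume it for round $t$. A set $S\not\subseteq J_t$ with $b_S\ne0$ has at least $p+2$ elements
outside $J_{t-1}$. So in round $t$,
\begin{equation}\label{eq:unlearned}
\pi_S\lesssim n(2/d)^{p+2}\lesssim1/d\qquad\text{whenever $b_S\ne0$ and $S\not\subseteq J_t$.}
\end{equation}
For $r\notin J_t$, the bounds \eqref{eq:er} and \eqref{eq:unlearned} give
$e_r\lesssim d^{s+\epsilon-\theta}/d=o(1/d)$. Thus $a_r^+\le2/d$, which is the claim for round $t+1$.

\paragraph{Step 3: reached coordinates become heavy.}
We claim that in every round $t>Nh$ we have $a_j\ge d^{-\zeta}$ for all $j\in J_h^\kappa$. There is
nothing to prove for $h=0$. Assume the claim for $h$, and let
$r\in J_{h+1}^\kappa\setminus J_h^\kappa$. Choose $S\ni r$ with $b_S^2\ge d^{-\kappa}$ and
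$|S\setminus J_h^\kappa|\le p+1$. The set $S\setminus\{r\}$ has at most $p$ elements outside
$J_h^\kappa$ and at most $\ell-1$ inside. In every round $t>Nh$ we therefore have
\[
na^S\ge a_r\,d^{p+\delta}(2d)^{-p}d^{-(\ell-1)\zeta}\ge d^{\zeta+\epsilon}a_r .
\]
The bound \eqref{eq:lower} applies to $S$ because $s+\kappa+\epsilon<\delta$. Together with
\eqref{eq:odds} and \eqref{eq:sandwich}, it gives $a_r^+\gtrsim d^{-\theta-\kappa}\min(1,na^S)$. For
large $d$, it follows that
\[
a_r^+\ge d^{-\zeta}\min(1,na^S)\ge\min(d^{-\zeta},\,d^\epsilon a_r).
\]
We start from $a_r\ge1/(2d)$. After $N$ such updates $a_r\ge d^{-\zeta}$, and this bound then
persists. This is the claim for $h+1$.

\paragraph{Step 4: the error.}
Consider a round $T>Nh$. If $b_S\neq0$ and $S\subseteq J_h^\kappa$, then Step 3 gives
$na^S\ge d^{\delta-\ell\zeta}\ge d^{2\epsilon}$, so $1-\pi_S\lesssim d^{-2\epsilon}$ by
\eqref{eq:odds}. If $b_S\ne0$ and $S\not\subseteq J_T$, then $\pi_S\lesssim1/d$ by
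\eqref{eq:unlearned}. Both $J_h^\kappa$ and $J_T$ are contained in $J_{h_*}$. Hence the quantity
\[
\Big\|\sum_S\pi_Sb_S\phi_S-\Lf\Big\|_{L_2}^2
=\sum_{S\subseteq J_{h_*}}(1-\pi_S)^2b_S^2+\sum_{S\not\subseteq J_{h_*}}\pi_S^2b_S^2
\]
lies between $\|\Lf-f^*_{J_T}\|_{L_2}^2-O(B^2/d)$ and
$\|\Lf-f^*_{J_h^\kappa}\|_{L_2}^2+O(d^{-4\epsilon}B^2)$. The theorem follows from \eqref{eq:pred} and
the triangle inequality.\qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

Fix $S$ and write $u=u_S$. Let $Q(x,z)=K(x,z)-\mu_S\phi_S(x)\phi_S(z)$, which is an invariant kernel,
and let $A=\bQ+\lambda I$. Put $R=A^{-1}$ if $A\succeq\rho I$ and $R=0$ otherwise, so that
$\|R\|\le1/\rho$ always. For $v\in\R^n$ define
\[
Z(v)=\tfrac1n\,u^\top Rv .
\]
On the event $\mathcal E$ of Lemma~\ref{lem:ridge}, multiplying the equation
$(A+\mu_Suu^\top)\beta=y$ on the left by $u^\top R/n$ gives
\begin{equation}\label{eq:ratio}
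\hat\beta_S=\frac{Z(y)}{1+n\mu_SZ(u)} .
\end{equation}

\paragraph{Step 1: the means.}
Let $U\ne S$, and choose $j$ in the symmetric difference of $U$ and $S$. Flip the $j$th coordinate
of every sample point. This preserves the law of the sample and the matrix $R$, and it changes the
sign of $Z(u_U)$. Hence $\E Z(u_U)=0$. Since the noise is centered and independent of the sample,
\[
\E Z(y)=b_S\,\E Z(u).
\]
Define $\rho_S=1/\E Z(u)$. We have $0\le Z(u)\le1/\rho$. On the other hand,
$\E\,u^\top Au\le n(\lambda+g(1))$, because $\E(u^\top u_U)^2=n$ for $U\neq S$. By Markov's
inequality, $u^\top Au\lesssim n$ with probability at least $1/2$. On $\mathcal E$, Cauchy--Schwarz
gives $Z(u)\ge n/(u^\top Au)$. Thus $\E Z(u)\gtrsim1$, and so $\rho_S\asymp1$.

\paragraph{Step 2: the fluctuations.}
Let $v$ be either $u$ or $y/B$. We claim that
\begin{equation}\label{eq:conc}
Z(v)-\E Z(v)\prec n^{-1/2}.
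\end{equation}
In both cases $v_i$ depends only on the $i$th observation and $\|v_i\|_q\lesssim1$ for every fixed
$q$; for $y/B$ this is hypercontractivity. In particular, $v_i\prec1$ and $\|v\|\prec\sqrt n$.

Fix $i$, and let the subscript ``$-$'' denote deletion of the $i$th observation. Define $R_-$ from
$A_-$ as $R$ was defined from $A$, and put $Z_i(v)=u_-^\top R_-v_-/n$. The leave-one-out predictor
for the labels $v$ is
\[
F_v=\sum_{j\ne i}c_jQ(\cdot,x^{(j)}),\qquad c=R_-v_- .
\]
On $\mathcal E$ both $A$ and $A_-$ are at least $\rho I$, and the block inversion formula gives
\begin{equation}\label{eq:loo}
n\big(Z(v)-Z_i(v)\big)=R_{ii}\,\big(u_i-F_u(x^{(i)})\big)\big(v_i-F_v(x^{(i)})\big).
\end{equation}

We show that $F_v(x^{(i)})\prec1$. We have $\|c\|\le\|v\|/\rho$, and also $\|\bQ_-c\|\le\|v\|$ because
$A_-=\bQ_-+\lambda I$. Thus $\|\bQ_-c\|^2$ and $c^\top\bQ_-c$ are both $\prec n$.
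Lemma~\ref{lem:norm}, applied to the $n-1$ remaining points, gives $\|F_v\|_{L_2}\prec1$.

Next fix $q\ge2$. Each function $Q(\cdot,z)$ is within $O(\tau)$ in $L_q$ of a polynomial of degree at
most $L$. This follows from \eqref{eq:tail}, together with the bound $\mu_S\lesssim\tau$ of
Lemma~\ref{lem:coef}(b) in the case $|S|>L$. So $F_v=P+E$, where $\deg P\le L$ and
$\|E\|_{L_q}\lesssim\tau\sum_j|c_j|\prec n\tau\le1$. By hypercontractivity,
\[
\|F_v\|_{L_q}\lesssim\|P\|_{L_2}+\|E\|_{L_q}\le\|F_v\|_{L_2}+2\|E\|_{L_q}\prec1 .
\]
The point $x^{(i)}$ is independent of $F_v$, and $q$ is arbitrary. Markov's inequality, applied
conditionally on the other observations, gives $F_v(x^{(i)})\prec1$.

Now \eqref{eq:loo} shows that $n(Z(v)-Z_i(v))\prec1$. This variable is always at most
$2\sqrt n\,\|v\|/\rho$ in absolute value. The converse of \eqref{eq:moments} therefore gives
$\|Z(v)-Z_i(v)\|_q\lesssim d^\epsilon/n$ for all fixed $q$ and $\epsilon$. The claim \eqref{eq:conc}
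follows from \eqref{eq:burkholder} and \eqref{eq:moments}.

\paragraph{Step 3: conclusion.}
On $\mathcal E$, the identity \eqref{eq:ratio} gives
\[
\xi_S=(n\mu_S+\rho_S)\hat\beta_S-b_S
=\rho_SZ(y)\cdot\frac{1+n\mu_S\,\E Z(u)}{1+n\mu_SZ(u)}-b_S .
\]
By Steps 1 and 2, $\rho_SZ(y)-b_S\prec B/\sqrt n$, and the fraction differs from $1$ by
$\prec n^{-1/2}$. Since $|b_S|\le B$, we obtain $\xi_S\prec B/\sqrt n$.

To sum over all $2^d$ sets we use moments. On $\mathcal E$ we have $\|\beta\|\le\|y\|/\rho$, and so
$|\xi_S|\lesssim\sqrt n\,\|y\|+B$. The converse of \eqref{eq:moments} then gives
$\|\xi_S\one_{\mathcal E}\|_{2q}\lesssim d^\epsilon B/\sqrt n$, uniformly in $S$. By Minkowski's
inequality,
\[
\Big\|\one_{\mathcal E}\sum_S\omega_S\xi_S^2\Big\|_q
\lesssim d^{2\epsilon}\,\frac{B^2}{n}\sum_S\omega_S .
\]
Since $\mathcal E$ holds w.o.p., \eqref{eq:moments} completes the proof.\qed

\end{document}
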